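# Distributional Autoencoders Know Their Exponent, Unless They Are Flat or Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of the Distributional Principal Autoencoder (DPA) contains an exponent $\beta$, and existing guarantees require different values of it. We ask which encoders are stationary for every exponent, for smooth encoders of light-tailed densities on $\mathbb R^p$. First, we classify all scalar examples. The level sets are parallel hyperplanes and the code is an independent component; or they are concentric spheres and the density is radial; or $p=2$ and they are circles of Apollonius, with an explicit density. Second, we show that an ordered encoder of full rank is stationary for all exponents and weights exactly when it reparameterizes an orthogonal independent component analysis. The main step is a rigidity theorem for the heat equation. If a hypersurface carries a single layer and a positive double layer of heat and remains isothermic at all times, then it is a hyperplane or a sphere. Neither layer density is prescribed, and the hypersurface is not assumed bounded or connected.

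## 1 Introduction

The DPA of Shen and Meinshausen [2] chooses an encoder to minimize the expected $\beta$-th power of the distance between two data points with the same code. Leban [1] relates the level sets of this encoder to the data score when $\beta=2$, and studies its extraneous coordinates when $\beta<2$. Both sets of conclusions are attributed to a single fit. This raises a question: *when is a DPA solution independent of the exponent?*

We give an exact answer at the level of the first variation. For a scalar code there are three families of solutions, one of which exists only in the plane. For every other pair of encoder and density in our class, the exponents at which the encoder is stationary are isolated. For ordered codes of full rank, independence of the hyperparameters forces the level sets to be affine.

Section 2 treats scalar codes and Section 3 treats ordered codes. Section 4 applies the results to the densities of [1] and shows that two of our hypotheses are needed. Sections 5 and 6 discuss earlier work and limitations. Proofs are in the Appendix.

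## 2 Exponent-free level sets are hyperplanes or spheres

### 2.1 Background and preliminaries

Let $X$ have a density $P$ on $\mathbb R^p$ with finite second moment. Let $e:\mathbb R^p\to\mathbb R^k$ be smooth, with $1\le k<p$. Write $L_z=e^{-1}(z)$, and let $\mu_z$ be the law of $X$ given $e(X)=z$. This is the oracle reconstructed distribution (ORD) of [2]. The encoder objective is

$$\mathcal L_\beta[e]=\mathbb E\,|Y-Y'|^\beta,\qquad 0<\beta\le 2,\tag{1}$$

where, given $X$, the points $Y,Y'$ are independent draws from $\mu_{e(X)}$.

Fix a nonempty open set $U\subset e(\mathbb R^p)$ of codes, and put $\mathcal B=e^{-1}(U)$.

**Assumption 1 (Regularity).** On $\mathcal B$, the density is smooth and positive and the Jacobian $D_e$ has rank $k$. For each compact $C\subset U$, the following hold on $e^{-1}(C)$:

1. Each derivative of $e$, and the matrix $(D_eD_e^\top)^{-1}$, grows at most polynomially.
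2. For some $\delta>0$, the density and each of its derivatives are $O(\exp(-\delta|x|))$.

**Definition 2 (Exponent-free encoder).** The encoder is *stationary at $\beta$* on $\mathcal B$ if

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathcal L_\beta[e+\varepsilon\eta]=0\qquad\text{for all }\eta\in C_c^\infty(\mathcal B;\mathbb R^k).$$

It is *exponent-free* on $\mathcal B$ if this holds for every $\beta\in(0,2]$.

Let $Z(z)$ be the density of the code and $c(z)$ the mean of $\mu_z$. Let $\xi_1,\dots,\xi_k$ be the columns of $D_e^\top(D_eD_e^\top)^{-1}$. For smooth $\phi$ with polynomially bounded derivatives, the derivative of the ORD is

$$\tau_{z,i}(\phi):=\partial_{z_i}\!\int\phi\,d\mu_z=\int(\xi_i\cdot\nabla\phi+b_i\phi)\,d\mu_z,\tag{2}$$

where $b_i=\xi_i\cdot\nabla\log P+\nabla\cdot\xi_i-\partial_{z_i}\log Z$. The first term moves the level set. The second reweights it, and contains the normal component of the score.

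We denote the heat kernel by $G_t(x)=(4\pi t)^{-p/2}\exp(-|x|^2/4t)$.

### 2.2 Results

**Lemma 3 (Balance at all exponents).** Under Assumption 1, the following are equivalent.

- (a) The set of exponents at which $e$ is stationary on $\mathcal B$ has a limit point in $(0,2]$.
- (b) The encoder is exponent-free on $\mathcal B$.
- (c) For all $z\in U$, $i\le k$ and $t>0$, the function $x\mapsto\tau_{z,i}(G_t(x-\cdot))$ is constant on $L_z$.

Condition (c) says that $L_z$ stays isothermic under the heat flow started from $\tau_{z,i}$. Since $P$ is arbitrary, this initial datum contains two unknown functions on $L_z$. In codimension one, the condition nevertheless determines the shape of $L_z$.

**Theorem 4 (Rigidity of one level set).** Let $p\ge2$, and let $L=e^{-1}(z)\neq\emptyset$, where $e\in C^\infty(\mathbb R^p;\mathbb R)$ and $\nabla e\ne0$ on $L$. Put $n=\nabla e/|\nabla e|$ and

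$$\tau(\phi)=\int_L(\sigma\phi+w\,\partial_n\phi)\,dA.$$

Assume that $\sigma,w$ are smooth, $w>0$, $\int_L\sigma\,dA=0$, and $\int_L\exp(\delta|y|)(|\sigma|+w)\,dA<\infty$ for some $\delta>0$.

Then $x\mapsto\tau(G_t(x-\cdot))$ is constant on $L$ for every $t>0$ if and only if $\sigma=0$ and one of the following holds:

- $L$ is a hyperplane;
- $L$ is a sphere and $w$ is constant.

The proof uses the large-time expansion of the heat flow, whose coefficients are polynomials constant on $L$. When $L$ is unbounded, positivity of $w$ shows that $L$ is the *entire* zero set of the first such polynomial. That polynomial must then divide the next one, which forces $L$ to be a cone.

Fitting neighboring level sets together gives the classification.

**Theorem 5 (All exponent-free scalar encoders).** Let $k=1$, let $U$ be an interval, and adopt Assumption 1. Then $e$ is exponent-free on $\mathcal B$ if and only if one of the following holds on $\mathcal B$.

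1. **Flat.** The level sets are hyperplanes orthogonal to a fixed unit vector $\theta$, and
$$P(x)=P_1(\theta\cdot x)\,P_2\big(x-(\theta\cdot x)\theta\big).$$
2. **Radial.** The level sets are spheres with a common center $x_0$, and $P$ is a function of $|x-x_0|$.
3. **Apollonian.** The dimension is $p=2$, the level sets are circles $\{|x-x_+|/|x-x_-|=\text{const}\}$ for two points $x_+\ne x_-$, and for some function $h$,
$$P(x)=\frac{h(e(x))}{|x-x_+|^2\,|x-x_-|^2}.$$

In particular, these level sets are connected. For analytic densities, a solution on even a narrow range of codes has global consequences.

**Corollary 6 (Which densities admit one).** Let $P>0$ be real analytic on $\mathbb R^p$, with $P$ and all its derivatives $O(\exp(-\delta|x|))$. Some scalar encoder satisfying Assumption 1 on some interval is exponent-free there if and only if one of the following holds:

- some projection $\theta\cdot X$ is independent of the orthogonal component of $X$;
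- $P$ is rotationally invariant about a point.

The two regimes of [1] already suffice when the center of mass moves.

**Proposition 7 (Two exponents).** In the setting of Theorem 5, suppose $c'(z)\ne0$ throughout $U$. If $e$ is stationary at $2$ and at one exponent in $(0,2)$, then the flat case holds.

When $c$ is constant, stationarity at $2$ is automatic. The code then describes variation that a conditional mean cannot detect, and it is this situation that requires Theorem 4.

## 3 Full-rank ordered encoders that are exponent-free find independent components

### 3.1 Background and preliminaries

DPA orders the coordinates of $e=(e_1,\dots,e_K)$ by training all prefixes $e_{1:k}$ together. With optimal decoders, its objective is, up to an additive constant,

$$\frac12\sum_{k=1}^K\omega_k\,\mathcal L_\beta[e_{1:k}],\qquad\omega_k\ge0.\tag{3}$$

Stationarity for all weights means stationarity of each term. We take $K\le p-1$.

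### 3.2 Results

**Theorem 8 (Ordered encoders).** Suppose each prefix $e_{1:k}$ satisfies Assumption 1 with $U=e_{1:k}(\mathbb R^p)$. In particular, $P>0$ and $D_e$ has full rank everywhere.

Then $e$ is stationary for (3) at all exponents and weights if and only if there are orthonormal vectors $\theta_1,\dots,\theta_K$ such that:

1. For each $k$, the prefix $e_{1:k}$ has the same level sets as $x\mapsto(\theta_1\cdot x,\dots,\theta_k\cdot x)$.
2. The variables $\theta_1\cdot X,\dots,\theta_K\cdot X$ and the remaining orthogonal component of $X$ are mutually independent.

These directions are eigenvectors of the covariance matrix. Thus a full-rank solution that does not depend on the hyperparameters consists of principal axes, and it exists only when those axes carry independent factors. Stationarity does not determine their order.

## 4 Examples

All examples are worked out analytically.

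### 4.1 The densities of [1], and the exceptional family

For the standard normal, every linear coordinate is exponent-free, and so is the radius away from the origin.

The Gaussian mixture of [1] admits no exponent-free scalar encoder satisfying Assumption 1. It is a law on three non-collinear points convolved with an isotropic Gaussian. By characteristic functions, either property in Corollary 6 would pass to the three-point law. That law is not rotationally invariant, and a product law with three atoms has collinear support.

The same conclusion holds for the Müller–Brown density at every temperature. Its potential has exactly three local minima, which are not collinear. The local minima of a separable potential form a product set, and those of a radial potential form a rotationally invariant set.

For an Apollonian example, take $x_\pm=(\pm1,0)$ and $P\propto(1+|x|^2)^{-2}$, restricted to a disc bounded by one of the corresponding circles. This density has the required form because $2(1+|x|^2)=|x-x_+|^2+|x-x_-|^2$.

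### 4.2 Two hypotheses that cannot be dropped

**Level sets without edges.** Let $X$ be standard normal on $\mathbb C^m$, and let $e(\zeta)=\arg\sum_i\zeta_i^2$. This map is undefined on a set of codimension two. Its zero level set is

$$\{x+iy:\ x\cdot y=0,\ |x|>|y|\},$$

a curved cone when $m\ge2$.

For a point of this set, choose $O\in O(m)$ with $Ox=x$ and $Oy=-y$. The isometry $\zeta\mapsto O\bar\zeta$ fixes the point and sends $\mu_z$ to $\mu_{-z}$. Hence the function in Lemma 3(c) vanishes there. Multiplication by unit complex numbers gives the same conclusion on all level sets. A reflection likewise proves (c) for the polar angle, which is approximately the first coordinate learned for the normal in [1].

**Full rank in Theorem 8.** Let $F$ be a Cartan–Münzner polynomial, so that its restriction $f$ to the unit sphere has $|\nabla f|^2$ quadratic in $f$ and $\Delta f$ affine in $f$. Take a standard normal $X$ and $e=(|x|^2,F)$.

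Polynomials in $f$ of bounded degree form a Laplace-invariant space, which is therefore spanned by spherical harmonics. By the Funk–Hecke formula, each kernel $G_t(r\omega-r'\omega')$ on the sphere preserves this space. By approximation, $G_t*\mu_z$ is a function of $e$. Both prefixes are therefore exponent-free over their regular values. This includes level sets that are not orbits of any group of isometries [13].

## 5 Related work

Shen and Meinshausen [2] identify the objective at $\beta=2$ with that of the ordinary autoencoder, and recover PCA for Gaussian data within the class of linear encoders. In Theorem 8, linearity is a conclusion. Later population analysis of a regularized variant appears in [7]. We know of no earlier classification across exponents.

At $\beta=2$, the first-order condition is the orthogonality relation of principal curves and manifolds [4]. Such critical points are typically saddles [5, 6], which is one reason to study stationarity rather than minimality.

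Our perturbations are those of [1], but we compute the first variation afresh and do not use its score identity. That identity does not follow from stationarity alone. For a standard normal and the stationary encoder $e(x)=x_1$, its geometric side is $0$ and its score side is $-y_1$.

Theorem 4 is closest to results on stationary isothermic surfaces [8, 9]. There the initial or boundary temperature is prescribed, for example as the indicator of a domain. Here both layer densities are unknown.

The unbounded case is also related to sets on which all spherical means of a function vanish. Agranovsky and Quinto [10] classified these sets in the plane for compactly supported functions, and conjectured that harmonic cones play the same role in higher dimensions. We borrow the moment polynomials and their Laplace recursion from that literature, where they go back to Lin and Pinkus. Our positivity argument gives the cone conclusion for the data of Theorem 4 in every dimension, without compact support. The facts we use about factors of harmonic polynomials are classical [11]; see also [12].

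## 6 Discussion

Apart from the cases listed above, a smooth encoder in our classes cannot remain stationary over an interval of exponents. A guarantee proved at one exponent therefore needs a separate argument before it is applied to a fit at another. When a full-rank ordered solution is independent of the hyperparameters, it disentangles the data in the strict sense of independence.

These are population statements about stationary points. They do not cover data on curved manifolds, level sets with edges, a single fixed weight vector in (3), or finitely many exponents outside Proposition 7. Section 4.2 suggests a next question: on a sphere of dimension at least three, must the regular level sets of a smooth exponent-free scalar encoder be isoparametric?

## References

1. A. Leban. Distributional autoencoders know the score. NeurIPS 2025. arXiv:2502.11583.
2. X. Shen, N. Meinshausen. Distributional principal autoencoders. arXiv:2404.13649.
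3. T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
4. T. Hastie, W. Stuetzle. Principal curves. *JASA*, 1989.
5. T. Duchamp, W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.*, 1996.
6. S. Gerber. Saddlepoints in unsupervised least squares. arXiv:2104.05000.
7. S. Tang, G. Xu, J. Zhu. Conditional-independence-regularized distributional autoencoders for mixed-type data. arXiv:2608.20562.
8. R. Magnanini, S. Sakaguchi. Matzoh ball soup: heat conductors with a stationary isothermic surface. *Ann. of Math.*, 2002.
9. R. Magnanini, J. Prajapat, S. Sakaguchi. Stationary isothermic surfaces and uniformly dense domains. *Trans. AMS*, 2006.
10. M. Agranovsky, E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.*, 1996.
11. M. Brelot, G. Choquet. Polynômes harmoniques et polyharmoniques. *Second colloque sur les équations aux dérivées partielles*, 1955.
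12. A. Logunov, E. Malinnikova. On ratios of harmonic functions. *Adv. Math.*, 2015.
13. D. Ferus, H. Karcher, H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 1981.
14. G. Folland. *Introduction to Partial Differential Equations*, 2nd ed., 1995.

## A Theoretical Appendix

### A.1 Notation summary

| Symbol | Meaning |
|---|---|
| $L_z$, $\mu_z$ | Level set and its ORD |
| $Z(z)$, $c(z)$ | Density of the code and mean of the ORD |
| $\xi_i$ | Normal field with $\xi_i\cdot\nabla e_l=\delta_{il}$ |
| $\tau$ | Derivative of the ORD in the code |
| $\sigma$, $w$ | Single- and double-layer densities of $\tau$ |
| $G_t$ | Heat kernel |

### A.2 Proofs of Section 2

#### A.2.1 Proof of Equation (2)

Set

$$[f](z)=\int_{L_z}f\,\det(D_eD_e^\top)^{-1/2}\,dA,\qquad \mathcal D_if=\nabla\cdot(f\xi_i).$$

By the coarea formula, $Z=[P]$ and $\int\phi\,d\mu_z=[P\phi]/Z$.

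Let $f\in C_c^\infty(\mathcal B)$. Then $[f]\in C_c^\infty(U)$. For $\chi\in C_c^\infty(U)$, integration by parts gives $\int\chi(e)\mathcal D_if=-\int(\partial_i\chi)(e)f$. Hence $\partial_i[f]=[\mathcal D_if]$, and

$$\sup_z|[f](z)|\le\int|\partial_1\cdots\partial_k[f]|\,dz\le\int|\mathcal D_1\cdots\mathcal D_kf|\,dx.$$

Take a smooth, nonnegative, compactly supported partition of unity $\psi_\nu=\psi(\cdot-\nu)$, $\nu\in\mathbb Z^p$. Applying the bound to $\chi(e)\psi_\nu$ shows that $[\psi_\nu](z)$ grows at most polynomially in $\nu$, locally uniformly in $z$. Therefore $\sum_\nu[P\phi\psi_\nu]$ converges locally uniformly together with all its derivatives. Thus $\partial_i[P\phi]=[\mathcal D_i(P\phi)]$, and the quotient rule gives (2). The same bound shows that $(1+|\xi_i|+|b_i|)\mu_z$ has an exponential moment, locally uniformly in $z$. ∎

#### A.2.2 Proof of Lemma 3

**The first variation.** Let $\kappa(x)=\varphi(|x|)$ be either $|x|^\beta$ or a Gaussian, and define $\mathcal L_\kappa$ as in (1). Fix $\eta$ and put $e_\varepsilon=e+\varepsilon\eta$. For small $\varepsilon$, the field

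$$v_\varepsilon=-D_{e_\varepsilon}^\top(D_{e_\varepsilon}D_{e_\varepsilon}^\top)^{-1}\eta$$

is smooth and compactly supported. Its flow $\Psi_\varepsilon$, with $\varepsilon$ as time, satisfies $e_\varepsilon\circ\Psi_\varepsilon=e$.

Write the density of $\Psi_\varepsilon^{-1}(X)$ as $r_\varepsilon P$. Then $r_\varepsilon=1$ off the support of $\eta$, and

$$\partial_\varepsilon r_\varepsilon|_{0}=\alpha:=\nabla\cdot(Pv)/P,\qquad v=v_0.$$

Changing variables gives

$$\mathcal L_\kappa[e_\varepsilon]=\mathbb E\left[\kappa(\Psi_\varepsilon Y-\Psi_\varepsilon Y')\,\frac{r_\varepsilon(Y)r_\varepsilon(Y')}{\mathbb E[r_\varepsilon(Y)\mid e(Y)]}\right].$$

Put $R=|Y-Y'|$. The maps $\Psi_\varepsilon^{\pm1}$ and $v_\varepsilon$ are uniformly Lipschitz. So the derivative of the integrand is bounded by a multiple of $R^\beta$ for the power kernel, and by a constant for the Gaussian. Consequently,

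$$\frac d{d\varepsilon}\Big|_0\mathcal L_\kappa[e_\varepsilon]=\mathbb E[A_0\varphi(R)+A_1R\varphi'(R)],\tag{4}$$

where

$$A_0=\alpha(Y)+\alpha(Y')-\mathbb E[\alpha(Y)\mid e(Y)],\qquad A_1=\frac{(Y-Y')\cdot(v(Y)-v(Y'))}{R^2}.$$

These variables are bounded and do not depend on $\kappa$, and $\mathbb EA_0=0$. Only codes in the compact set $e(\operatorname{supp}\eta)$ contribute. On that event, $R$ is almost surely positive and has all moments.

**Passing between kernels.** The variations for power kernels and for Gaussians are

$$D(\beta)=\mathbb E[R^\beta(A_0+\beta A_1)],\qquad g(\lambda)=\mathbb E[\exp(-\lambda R^2)(A_0-2\lambda R^2A_1)].$$

The function $D$ is holomorphic on $\operatorname{Re}\beta>0$, so (a) and (b) are equivalent. The function $g$ is continuous, bounded and $O(\lambda)$ at zero. Fubini's theorem gives

$$\int_0^\infty g(\lambda)\lambda^{-1-\beta/2}\,d\lambda=\Gamma(-\beta/2)D(\beta),\qquad0<\operatorname{Re}\beta<2.$$

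By uniqueness of the Mellin transform, $D\equiv0$ if and only if $g\equiv0$. Thus (b) is equivalent to stationarity for every Gaussian kernel.

**The pointwise condition.** For a Gaussian or quadratic kernel, put

$$H(z,x)=\int\kappa(x-y)\,\mu_z(dy),\qquad\bar H(z)=\int H(z,x)\,\mu_z(dx).$$

Both functions are smooth. By symmetry in $Y,Y'$, expression (4) equals $\mathbb E[\alpha(2H-\bar H)+2v\cdot\nabla_xH]$, evaluated at $(z,x)=(e(Y),Y)$. Integrate the first term by parts and use $D_ev=-\eta$. The result is

$$\mathbb E\big[\eta(Y)\cdot(2\nabla_zH-\nabla\bar H)\big].$$

Moreover, $\nabla\bar H=2\int\nabla_zH\,d\mu_z$. Hence stationarity holds exactly when $\nabla_zH(z,\cdot)$ is constant on each $L_z$. For Gaussians this is (c). ∎

For the quadratic kernel, the last argument shows that stationarity at $2$ is equivalent to

$$y\cdot\partial_{z_i}c(z)\ \text{ being constant in }y\in L_z,\quad\text{for all }z,i.\tag{5}$$

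#### A.2.3 Proof of Theorem 4

Sufficiency is immediate. A double layer on a hyperplane has zero potential on that hyperplane, and a constant double layer on a sphere is rotationally invariant. We prove necessity, using two facts about real polynomials.

**(F1)** If an irreducible polynomial $g$ vanishes on a piece of smooth hypersurface, then it divides every polynomial vanishing on that piece. Indeed, the common zeros of coprime polynomials have dimension at most $p-2$.

**(F2)** If the leading homogeneous part of a polynomial is harmonic, then each of its nonconstant factors has an unbounded real zero set.

To see this, write the leading part as $g_*h_*$, where $g_*$ is the leading part of the factor. A homogeneous harmonic polynomial is orthogonal on the unit sphere to polynomials of lower degree, so $\int g_*h_*^2=0$. Thus $g_*$ changes sign, and the factor has a zero on every large sphere.

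**Step 1: moment polynomials.** Put

$$T_t(x)=\tau(G_t(x-\cdot)),\qquad u_m(x)=\tau(|x-\cdot|^{2m}).$$

For fixed $x$, Taylor's theorem gives the asymptotic expansion

$$(4\pi t)^{p/2}T_t(x)\sim\sum_{m\ge0}\frac{(-1)^mu_m(x)}{m!\,(4t)^m},\qquad t\to\infty.\tag{6}$$

If $L$ is compact, this series converges to the left side for all $t>0$. In either case, each $u_m$ is constant on $L$. Also,

$$u_0=0,\qquad\Delta u_m=2m(2m+p-2)\,u_{m-1}.\tag{7}$$

By dominated convergence, $T_t(x)\to0$ as $|x|\to\infty$.

Since $w>0$, we have $\tau\ne0$. Its Fourier transform is real analytic by the exponential moment, so some moment of $\tau$ is nonzero. Let $j\ge1$ be the least degree of such a moment, and define the nonzero homogeneous polynomial $Q(\zeta)=\tau\big(y\mapsto(-\zeta\cdot y)^j/j!\big)$. Taylor expansion in $y$ gives

$$u_m=Q(\partial)|x|^{2m}+\text{terms of degree less than }2m-j.\tag{8}$$

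Write $Q=\sum_a|\zeta|^{2a}h_{j-2a}$, with $h_\ell$ harmonic and homogeneous of degree $\ell$. Hobson's identity, $h_\ell(\partial)f(|x|^2)=2^\ell h_\ell(x)f^{(\ell)}(|x|^2)$, yields

$$Q(\partial)|x|^{2m}=\sum_{a:\ a\ge j-m}\gamma_{a,m}\,h_{j-2a}(x)\,|x|^{2(m-j+a)},\qquad\gamma_{a,m}>0.\tag{9}$$

Nonzero terms in this sum are linearly independent. In particular, $\deg u_j=j$.

**Step 2: a bounded level set is an ellipsoid.** Suppose $L$ is compact. Outside a large ball, $e-z$ has one sign. So one of the nonempty open sets $\Omega^\pm=\{\pm(e-z)>0\}$ is bounded; call it $\Omega$. Its boundary is $L$.

Let $u$ be the first nonconstant polynomial among the $u_m$, and let $u|_L$ denote its value on $L$. By (7), $\Delta u$ is constant.

Suppose $\deg u\ge3$. Then the leading part of $u$ is harmonic. The zero sets of the irreducible factors of $u-u|_L$ form a finite closed cover of $L$. Hence one factor $g$ vanishes on an open piece of $L$. By (F1), it divides every $u_m-u_m|_L$. By (6), $T_t$ takes the same constant value on $\{g=0\}$ as on $L$.

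The set $\{g=0\}$ is unbounded by (F2), so this value is zero. Thus every $u_m$ vanishes on $L$, and (7) makes $u$ harmonic. Since $u$ vanishes on $\partial\Omega$, it vanishes identically, a contradiction.

Therefore $\deg u\le2$. The polynomial $u$ has a local extremum at some $x_0\in\Omega$ with $u(x_0)\ne u|_L$, so its Hessian is semidefinite. If the Hessian were singular, $u$ would be constant on a line through $x_0$. That line would never meet $\partial\Omega$, which is impossible. Hence $\{u=u|_L\}$ is an ellipsoid. The hypersurface $L$ is open and closed in it, and so equals it.

**Step 3: the ellipsoid is a sphere.** Replacing $(e,z,\tau)$ by their negatives if necessary, assume $n$ points outward. For $y\in L$ and $r=|y'-y|$,

$$u_m(y)=\int_Lr^{2m-2}\big[\sigma(y')r^2+2m\,w(y')\,n(y')\cdot(y'-y)\big]\,dA(y').\tag{10}$$

Let $d(y)=\max_{y'\in L}|y'-y|$. By strict convexity, the bracket is at least $1$ on $\{r\ge d(y)/2\}$ for large $m$. The rest of the integral is $O(m(d(y)/2)^{2m})$. It follows that $u_m(y)^{1/2m}\to d(y)$, so $d$ is constant on $L$.

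At an end of a longest axis, $d$ is twice the longest semiaxis. At an end of a shortest axis, it is at most the sum of the longest and shortest semiaxes. These semiaxes must therefore agree.

Center the sphere at zero and call its radius $\rho$. Then $n(y')\cdot(y'-y)=r^2/(2\rho)$, and (10) becomes

$$u_m(y)=\int_L(2\rho^2-2y\cdot y')^m\,(\sigma+mw/\rho)\,dA(y').$$

By the Funk–Hecke and Rodrigues formulas, this kernel acts on spherical harmonics of degree $\ell\le m$ by a nonzero multiple of

$$\int_{-1}^1(1-s)^{m-\ell}(1-s^2)^{\ell+(p-3)/2}\,ds>0.$$

For $\ell\ge1$, the degree-$\ell$ component of $\sigma+mw/\rho$ therefore vanishes for all $m\ge\ell$. Hence $\sigma$ and $w$ are constant. Since $\int\sigma=0$, we have $\sigma=0$.

**Step 4: for an unbounded level set, the heat flow has a sign.** Now suppose $L$ is unbounded. Since $T_t$ vanishes at infinity, $T_t=0$ on $L$ for every $t$. Thus every $u_m$ vanishes on $L$.

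Let $N=\int_0^\infty\exp(-s)G_s\,ds$, the fundamental solution of $1-\Delta$, and put $f=N*\tau$. Both $N$ and $\nabla N$ are integrable, so $f\in L^1$. Off $L$, the function $f$ is smooth and $\Delta f=f$.

We use the classical jump relations [14, Ch. 3]. A single-layer potential is continuous, and a double-layer potential with density $w$ has limits from $\Omega^\pm$ equal to its direct value plus $\pm w/2$. These statements are local. They apply to $N$ because its difference from the Newtonian kernel contributes only continuous potentials.

At $y\in L$, the integral giving the direct value of $f$ converges absolutely, since $n(y')\cdot(y'-y)=O(|y'-y|^2)$ near $y$. By Fubini's theorem, this value is $\int_0^\infty\exp(-s)T_s(y)\,ds=0$. Therefore

$$f(x)\to\pm w(y)/2\qquad\text{as }x\to y,\ x\in\Omega^\pm.$$

Let $\varsigma=\operatorname{sign}(e-z)$ and $V_0=\max(-\varsigma f,0)$. Since $w>0$, the function $V_0$ vanishes near $L$. It is continuous and satisfies $\Delta V_0=V_0$ where it is positive, so it is subharmonic on $\mathbb R^p$. It is also integrable. The mean-value inequality on large balls gives $V_0=0$.

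Next put

$$f_t=G_t*f=\int_0^\infty\exp(-s)T_{t+s}\,ds.$$

This vanishes on $L$. Hence $V_t=\max(-\varsigma f_t,0)$ is jointly continuous for $t>0$, is bounded for $t\ge\varepsilon>0$, and solves the heat equation where it is positive. The maximum principle gives $V_t\le G_{t-\varepsilon}*V_\varepsilon$. Since $\|V_\varepsilon\|_1\le\|f_\varepsilon-f\|_1\to0$, we conclude that

$$\varsigma f_t\ge0\qquad\text{for all }t>0.\tag{11}$$

**Step 5: an unbounded level set is a hyperplane.** Let $m\le j$ be the first index with $u_m\not\equiv0$, and put $u=(-1)^mu_m$. By (7), $u$ is harmonic. By (6) and dominated convergence, $t^{p/2+m}f_t(x)$ tends to a positive multiple of $u(x)$. Thus (11) gives $\varsigma u\ge0$. The strong maximum principle and Hopf's lemma now give

$$\{u=0\}=L,\qquad\partial_nu>0\ \text{ on }L.\tag{12}$$

In particular, $\tau(u)=\int_Lw\,\partial_nu\,dA>0$, so $\deg u\ge j$. By (8), $\deg u\le2m-j$. Hence $m=j$.

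Since $u_{j-1}=0$, equation (9) shows that $Q$ is harmonic. The leading parts of $u$ and $u_{j+1}$ are therefore nonzero multiples of $Q$ and $|x|^2Q$, respectively.

By (F2), each irreducible factor of $u$ has a real zero. At that zero, $\nabla u\ne0$ by (12). So the factor is simple and vanishes on an open piece of $L$. By (F1), it divides $u_{j+1}$. Thus $u$ divides $u_{j+1}$, and comparison of leading parts gives

$$u_{j+1}=(\gamma|x-x_0|^2+\gamma')\,u,\qquad\gamma\ne0,$$

for some $x_0$ and $\gamma'$.

Apply the Laplacian and use (7). It follows that $(x-x_0)\cdot\nabla u$ is a constant multiple of $u$. Hence $u$ is homogeneous of degree $j$ about $x_0$. In particular, $x_0\in L$, and (12) gives $\nabla u(x_0)\ne0$. This forces $j=1$, so $L$ is a hyperplane.

On this hyperplane the double layer contributes nothing to $T_t$. The Gaussian convolutions of $\sigma$ within $L$ therefore vanish, and $\sigma=0$. ∎

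#### A.2.4 Proof of Theorem 5

Suppose $e$ is exponent-free. Equation (2) has the form required by Theorem 4, with

$$w=\frac{P}{Z(e)|\nabla e|^2},\qquad\sigma=\frac{\nabla\cdot(w\nabla e)}{|\nabla e|}.\tag{13}$$

Here $\int\sigma\,dA=\tau(1)=0$, and the exponential moment was established in A.2.1. By Lemma 3 and Theorem 4, $\sigma=0$ on $\mathcal B$. Each level set is a hyperplane, or a sphere on which $w$ is constant.

**The two types do not mix.** Mean curvature is continuous on $\mathcal B$, so the codes with spherical level sets form an open subset of $U$. This subset is also closed in $U$. Indeed, at a limit code, continuity makes $w$ a positive constant on the level set, and such a function is not integrable on a hyperplane. Since $U$ is an interval, all level sets have the same type.

**Hyperplanes.** Disjoint hyperplanes have a common normal $\theta$. If $\phi$ depends only on the component orthogonal to $\theta$, then (2) and $\sigma=0$ give $\partial_z\int\phi\,d\mu_z=0$. The conditional law of that component does not depend on $z$. This is the flat case.

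**Spheres.** The radius $\rho(z)$ and center $o(z)$ are smooth, because they can be read from the normal and mean curvature along a transversal curve. Differentiating $e(o(z)+\rho(z)\omega)=z$ shows that $\rho'+o'\cdot\omega\ne0$ for every unit vector $\omega$. Hence $|\rho'|>|o'|$, and we may use $\rho$ as the code.

Let a dot denote $d/d\rho$, and put

$$a=\dot o,\qquad\omega=(x-o)/\rho,\qquad v=1+a\cdot\omega.$$

Then $|a|<1$. Differentiating $|x-o(\rho)|=\rho$ gives

$$\nabla\rho=\frac\omega v,\qquad\nabla\cdot\omega=\frac{p-1}\rho,\qquad(\omega\cdot\nabla)\omega=\frac{(a\cdot\omega)\omega-a}{\rho v}.$$

Since $w$ is a function of $e$ and $\nabla\cdot(w\nabla e)=0$, a reparameterization of $\rho$ is harmonic. Therefore $\Lambda=\rho\,\Delta\rho/|\nabla\rho|^2$ depends only on $\rho$. The displayed derivatives give

$$(p-1)(1+a\cdot\omega)^2-\rho\,\dot a\cdot\omega-(a\cdot\omega)^2+|a|^2=\Lambda\,(1+a\cdot\omega).$$

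The even and odd parts in $\omega$ are

$$(p-2)(a\cdot\omega)^2+p-1+|a|^2=\Lambda,\qquad\rho\dot a=(2(p-1)-\Lambda)a.$$

For $p\ge3$, the first identity forces $a=0$, so the spheres are concentric.

For $p=2$, the identities reduce to $\rho\dot a=(1-|a|^2)a$. Either $a\equiv0$, or

$$a=\frac{\rho\,\theta}{\sqrt{\rho^2+\ell^2}},\qquad o=x_0+\sqrt{\rho^2+\ell^2}\;\theta$$

for some $\ell>0$, unit vector $\theta$ and point $x_0$. These are Apollonian circles with $x_\pm=x_0\pm\ell\theta$.

By (13), $P$ is $|\nabla e|^2$ times a function of $e$. This gives the stated densities, because

$$\left|\nabla\log\frac{|x-x_+|}{|x-x_-|}\right|^2=\frac{|x_+-x_-|^2}{|x-x_+|^2|x-x_-|^2}.$$

**Converse.** In the flat case, $\sigma=0$. In the other cases, reparameterize the code as a harmonic function $\psi$: the fundamental solution centered at $x_0$, or the logarithm above. Reparameterization preserves Lemma 3(c).

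We then have $P=h(\psi)|\nabla\psi|^2$ for some $h$. The flux $\int_{L_z}|\nabla\psi|\,dA$ does not depend on $z$, so $Z$ is a constant multiple of $h$. By (13), $w$ is constant and $\sigma=0$. In all three cases, Theorem 4 and Lemma 3 finish the proof. ∎

#### A.2.5 Proof of Corollary 6

For sufficiency, use $\theta\cdot x$ or $|x-x_0|^2$.

For necessity, the three cases of Theorem 5 give, on an open set, the respective identities

$$\partial_\theta\partial_{\theta'}\log P=0\quad(\theta'\perp\theta),\qquad\nabla P\wedge(x-x_0)=0,\qquad\nabla\big(|x-x_-|^4P\big)\wedge\nabla\frac{|x-x_+|^2}{|x-x_-|^2}=0.$$

By analyticity, the first two extend to $\mathbb R^p$ and give the stated alternatives. The third extends to $\mathbb R^2\setminus\{x_-\}$. It makes $|x-x_-|^4P$ a positive constant on the perpendicular bisector of $x_+$ and $x_-$, contradicting exponential decay. ∎

#### A.2.6 Proof of Proposition 7

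By (5), each $L_z$ lies in a hyperplane. It is open and closed in that hyperplane, so equals it. The hyperplanes are parallel, and we may take their normal to be the first coordinate axis.

Write $x=(x_1,x')$, and let $q(x_1,x')$ be the conditional density of $x'$. In (4), $v$ is an arbitrary test field along the first axis, and $A_1=0$. Integrating the $A_0$ term by parts in $x_1$ shows that

$$\int|x'-y'|^\beta\,\partial_1q(x_1,y')\,dy'$$

does not depend on $x'$.

Integrate this against $\partial_1q(x_1,x')$, which has total mass zero. The resulting energy of $\partial_1q$ vanishes. For $0<\beta<2$, the kernel is strictly negative definite on signed measures of mass zero with finite $\beta$-th moment; this is strict propriety of the energy score [3]. Hence $\partial_1q=0$. ∎

### A.3 Proofs of Section 3

#### A.3.1 Proof of Theorem 8

Suppose the two listed conditions hold. In linear code coordinates, each $\mu_z$ is a translate of one fixed measure in a direction normal to its affine support. The function in Lemma 3(c) vanishes on that support. Hence every prefix is exponent-free.

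For necessity, every prefix is exponent-free, and we argue by induction on $k$. Suppose the conclusion holds for $k-1$; it is vacuous for $k=1$. Choose orthogonal coordinates $x=(s,x')\in\mathbb R^{k-1}\times\mathbb R^{p-k+1}$ in which the level sets of $e_{1:k-1}$ are the slices $\{s=\text{const}\}$. The two blocks of $X$ are independent. Translate so that the second block $X'$ has mean zero.

Fix $s$. By full rank, $e_k(s,\cdot)$ has no critical points. The field $\xi_k$ of $e_{1:k}$ is tangent to the slice and equals $\nabla_{x'}e_k/|\nabla_{x'}e_k|^2$. The slice has dimension at least two, and $G_t$ restricts to a multiple of its heat kernel. Thus Theorem 4 applies to $\tau_{z,k}$ within the slice.

A spherical level set would enclose a critical point of $e_k(s,\cdot)$. All its level sets are therefore parallel hyperplanes. Their unit normal

$$\theta(s)=\nabla_{x'}e_k/|\nabla_{x'}e_k|$$

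is smooth in $s$. As in the flat case of Theorem 5, $\theta(s)\cdot X'$ is independent of the orthogonal component of $X'$.

It remains to show that $\theta$ does not depend on $s$. Use $(s,r)$, with $r=\theta(s)\cdot x'$, as coordinates on the code space. By independence and centering, the conditional mean is

$$c(s,r)=(s,r\theta(s)).$$

By (5), its derivative in $s_i$ is orthogonal to the level set. Taking $r\ne0$ shows that $\partial_{s_i}\theta$ is parallel to $\theta$. It is also orthogonal to $\theta$, since $|\theta|=1$. Hence $\theta$ is constant. Taking it as $\theta_k$ completes the induction. ∎
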